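# Optimal Output-Feedback Performance of Linearized Mixed Traffic with Uncertain Drivers: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linearized platoon on a ring-road or an open-road, in which one connected and automated vehicle (CAV) is followed by $n$ human-driven vehicles (HDVs) with constant but unknown parameters. Let $M>1$ be the largest peak gain of a driver, and let $\rho>1$ be the ratio between the largest and smallest sensitivities to relative velocity. We impose a geometric condition on the uncertainty set, which holds, for example, when all parameters have the same relative tolerance. We prove that the least worst-case $H_\infty$ gain of a linear time-invariant (LTI) controller measuring $k$ optimally chosen HDVs is $M^{n-r}$, where

$$r=\Big(\cos\frac{\pi}{k+2}+o(1)\Big)\sqrt{\frac{8n\log M}{\log\rho}}\qquad(n\to\infty).$$

Measuring all vehicles replaces the cosine by one, and that law persists on a ring with any number of equally spaced CAVs. We also show that an LTI controller can lower the exponential growth rate if and only if the parameters are known with exponential accuracy. In contrast, an adaptive controller with noise-free measurements lowers it for every fixed compact uncertainty set with $M>1$.

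## I. Introduction

Human drivers can amplify small perturbations into stop-and-go waves, and a single CAV can dissipate these waves in a platoon of about twenty vehicles [1]. In practice, the CAV communicates with only a few vehicles and does not know how their drivers react. It is therefore natural to ask how many uncertain drivers one CAV can compensate, and which of them it should measure. This paper answers both questions asymptotically for the linearized model.

### A. Literature Review

Stabilization of a ring-road by one CAV was analyzed in [2], [3]. Mousavi, Bahrami, and Kouvelas [4] proved stabilizability and detectability for arbitrary heterogeneous drivers. They also posed the problem studied here: minimize the worst-case $H_\infty$ gain by dynamic output feedback, under limited communication and parametric uncertainty. Their solution is a sufficient matrix inequality, which does not reveal the optimal value or its dependence on $n$.

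Disturbance amplification in strings is classical [5]. Bounds on the required penetration rate are also available [6], [7]. These results concern prescribed controller structures, so they leave open what a general controller can achieve.

Several ideas used below come from robust control. Zames [8] showed that uncertainty restricts sensitivity reduction. Tannenbaum [9] solved the single-loop gain margin problem by mapping a slit plane conformally, and convexity for rank-one real uncertainty was exploited in [10]. Horowitz and Sidi [11] used nested loops to share the gain uncertainty of a cascade. Controllers that are not LTI are known to help against parametric uncertainty [12], [13]. Our adaptive design uses the least disturbance consistent with the data, as in [13], and a switching rule in the spirit of [14]. We know of no earlier sharp asymptotics for the robust problem of [4].

### B. Contributions

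Without feedback from the HDVs, the worst-case gain is about $M^n$. If a controller achieves $M^{n-r}$, we call $r$ its *reach*: it removes the amplification of $r$ drivers. Our results are as follows.

- Under Assumption 1 below, we determine the optimal reach of LTI controllers with $k$ links, including its constant (Theorems 1 and 2). For $k\ge1$ it has order $\sqrt n$. One well-placed link gives half the reach of full-state feedback, and five links give about $90\%$.
- Under the same assumption, cooperation among equally spaced CAVs on a ring does not change this law. This gives a two-term formula for the number of HDVs per CAV at a large prescribed gain (Theorem 3).
- For a ball of parameters around a string-unstable driver, LTI reach proportional to $n$ is possible exactly when the radius is exponentially small (Theorem 4).
- For a fixed compact uncertainty set with $M>1$, an adaptive controller with noise-free measurements has reach proportional to $n$ (Theorem 5).

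All results concern linearized dynamics without actuator limits. The controllers use very high gains and serve to identify what is achievable in principle.

### C. Outline

Section II gives the model. Section III proves the performance limit, and Section IV constructs controllers that attain it. Section V treats accurate models and adaptation. Section VI concludes, and the Appendix analyzes the adaptive controller.

## II. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_t$ for the $L_2$ norms on $[0,\infty)$ and $[0,t]$. A transfer function also denotes its causal operator. Positive constants $c,C$ may change from line to line. They do not depend on $n$, on the actual drivers, or on the controller under analysis. We use two standard facts.

**Fact 1** (two-constants theorem [15]). Let $f$ be analytic near a closed rectangle. Suppose that $|f|\le A$ on the rectangle and $|f|\le\varepsilon A$ on a boundary segment $I$. Then $|f(s)|\le A\varepsilon^{\varpi}$, where $\varpi$ is the harmonic measure of $I$ at $s$. For a fixed interior point and segments away from the corners, $\varpi\ge c|I|$.

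**Fact 2** (Schwarz–Pick lemma). Let $f$ be analytic with positive real part on $\mathrm{Re}\,s>\sigma-1$. If $\mathrm{Re}\,s_0=\sigma$ and $x\ge0$, then $|f(s_0)|\le(1+x)|f(s_0+x)|$.

### A. Modeling a Mixed Traffic System

We use the model of [4], with the CAV numbered $0$. The spacing and velocity errors of HDV $i=1,\dots,n$ satisfy

$$\dot h_i=v_{i-1}-v_i,\qquad \dot v_i=\beta_{i1}h_i-\beta_{i2}v_i+\beta_{i3}v_{i-1}+d_i. \tag{1}$$

The CAV obeys $\dot v_0=u+d_0$. On a ring-road, $\dot h_0=v_n-v_0$, and stability refers to the invariant subspace $\sum_i h_i=0$. On an open-road, $\dot h_0=u'-v_0$, where $u'$ is a second input. The performance output $z$ collects all plant states and control inputs. Fixed positive weights would change all gains by a bounded factor only.

In the Laplace domain, (1) becomes

$$v_i=G_iv_{i-1}+e_i,\qquad G_i=\frac{N_i}{D_i}=\frac{\beta_{i3}s+\beta_{i1}}{s^2+\beta_{i2}s+\beta_{i1}},\qquad e_i=\frac{s}{D_i}d_i. \tag{2}$$

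Put $\Pi_0=1$ and $\Pi_i=G_1\cdots G_i$. Each driver's parameter vector is an arbitrary constant element of a compact set $\Theta\subset(0,\infty)^3$. Throughout, we suppose that

$$M=\max_{\beta\in\Theta}\|G(\cdot\,;\beta)\|_\infty>1.$$

Let the maximum be attained by a driver $\beta^*$ at a frequency $\omega^*>0$. Fix $\bar\omega\ge1$ such that $|G(\mathrm i\omega;\beta)|\le1$ for all $|\omega|\ge\bar\omega$ and $\beta\in\Theta$. We call $|\omega|\le\bar\omega$ *the band*, and $\|\cdot\|_B$ is the $L_2$ norm of the part of a signal in the band. Finally, let $\beta_-$ and $\beta_+$ be the extreme values of $\beta_3$ on $\Theta$, and put $\rho=\beta_+/\beta_-$.

**Assumption 1.** We have $\rho>1$, and there is $\kappa\in\mathbb R$ such that every $\beta_3\in(\beta_-,\beta_+)$ is the third coordinate of an interior point of $\Theta$ with $\beta_2-\beta_1/\beta_3=\kappa$.

**Remark 1.** The assumption holds for every nondegenerate box whose $\beta_1$-interval has endpoint ratio at least $\rho$: fix $\beta_2$ and scale $\beta_1,\beta_3$ together. It also holds for the example of [4] at $15$ m/s. There $\beta=(\alpha V',\alpha+\theta,\theta)$ with $\alpha\in[0.5,0.7]$, $\theta\in[0.8,1]$, and $V'\in[3\pi/7,3\pi/5]$. One has $\rho=1.25$ and can take $\kappa=0.42$.

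A *$k$-link controller* is a proper finite-dimensional LTI controller, of any order, that measures the states of the CAV and of at most $k$ HDVs. It must internally stabilize every platoon in $\Theta^n$. Its *gain* is the supremum over $\Theta^n$ of the $H_\infty$ norm from $d$ to $z$. Write the infimum of the gain, over all links and controllers, as $M^{\,n-r_k(n)}$. The value $k=\infty$ means that all states are measured, and we then read $\cos\frac{\pi}{k+2}$ as $1$.

**Problem 1:** Find the asymptotics of $r_k(n)$.

**Problem 2:** Decide whether better models or adaptation give a reach proportional to $n$.

The natural scale for Problem 1 turns out to be

$$\ell_n=\sqrt{2n\log M/\log\rho}.$$

## III. Performance Limits of Linear Controllers

Fix an LTI controller with gain at most $\gamma=M^{n-r}$, where $0<r\le n$. For a given platoon, let $q_j$ be the closed-loop transfer function from $e_j$ to $v_0$, and put $T_j=-q_j\Pi_j$. By (2), the transfer function from $e_j$ to $v_n$ is $(\Pi_n/\Pi_j)(1-T_j)$. The maximum principle gives

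$$|q_j(s)|\le C\gamma|s|\qquad(\mathrm{Re}\,s\ge0,\ |s|\ge1). \tag{3}$$

We show that good performance forces $T_j\approx1$ at moderate frequencies, whereas (3) forces $T_j\approx0$ at high frequencies. Robust stability limits how quickly this transition can occur.

### A. Consequences of Robust Stability

**Lemma 1.** Fix $s$ with $\mathrm{Re}\,s>0$, and mark the quantities of a second platoon in $\Theta^n$ by primes. Then

$$R=1-\sum_{j=1}^n q_j\,(\Pi_j'-G_j\Pi_{j-1}')\ne0. \tag{4}$$

If $G_j'=G_j$ for all $j\ge l$, then $q_l'=q_l/R$.

*Proof:* Consider signals proportional to $\exp(st)$. A solution of the primed closed loop with inputs $e_j'$ is the same as a solution of the unprimed one with inputs $e_j=e_j'+(G_j'-G_j)v_{j-1}$.

If $R=0$, the inputs $e_j=(G_j'-G_j)\Pi_{j-1}'$ produce $v_0=1$ and $v_j=\Pi_j'$. This is a growing unforced solution of the primed loop, which is impossible.

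For the second claim, let $e_l'=1$ be the only nonzero primed input. Then $v_j=q_l'\Pi_j'$ for $j<l$. The identity $v_0=\sum_j q_je_j$ therefore reads $q_l'=q_l'(1-R)+q_l$. ∎

**Lemma 2.** Let $\Theta$ contain the ball of radius $\delta\in(0,1]$ around $\beta^\circ$. Fix $\sigma>0$ and put $s_0=\sigma+\mathrm i\omega^*$. Suppose that $1\le j<r$, driver $j$ is $\beta^\circ$, and all later drivers are $\beta^*$. Then, whatever the earlier drivers are,

$$\log|1-T_j(s_0)|\le\log\frac C\delta-c\,\frac{(r-j)^{3/2}}{\sqrt n}.$$

*Proof:* Work on the rectangle $0\le\mathrm{Re}\,s\le\sigma+1$, $\omega^*/2\le\mathrm{Im}\,s\le2\omega^*$. We have

$$\frac1G=1+\frac{s(s+\beta_2-\beta_3)}{\beta_3s+\beta_1}.$$

Vary driver $j$ with $\beta_2-\beta_3$ fixed. Since $\mathrm{Im}\,s\ge\omega^*/2$, the denominator covers a complex disc of radius $c\delta$. Hence $G_j'/G_j$ covers a disc of radius $c\delta$ about $1$. Lemma 1 gives $1+(G_j'/G_j-1)T_j\ne0$, so $|1-T_j|\le C/\delta$ on the rectangle.

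Near its maximum, $|G(\mathrm i\omega;\beta^*)|\ge M\exp(-C(\omega-\omega^*)^2)$. Thus $|\Pi_n/\Pi_j|\ge M^{n-j-(r-j)/2}$ on the segment $|\omega-\omega^*|\le c\sqrt{(r-j)/n}$. The gain bound from $d_j$ to $v_n$ then yields $|1-T_j|\le CM^{-(r-j)/2}$ on this segment. Fact 1 completes the proof. ∎

### B. A Gain Margin Inequality

Robust stability is a condition at each complex frequency separately. We may therefore choose the drivers as functions of that frequency, and make them look like a pure gain uncertainty.

**Lemma 3.** Let Assumption 1 hold, and let $\beta_-<g_-<g_+<\beta_+$. There is $\sigma>1$ such that, for each $s$ with $\mathrm{Re}\,s>\sigma-1$ and each $g\in[g_-,g_+]$, some $\beta\in\Theta$ satisfies $G(s;\beta)=g/(s+\kappa)$.

*Proof:* By compactness, for each such $g$ we can choose $\beta_1$ so that $(\beta_1,\kappa+\beta_1/g,g)$ lies in $\Theta$ at a uniformly positive distance from its boundary. Put

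$$\eta=\frac{\beta_1(\kappa-g)}{|s|^2},\qquad \beta_2=\kappa+\frac{\beta_1+\eta(\kappa+2\,\mathrm{Re}\,s)}{g},\qquad \beta_3=g+\eta.$$

Direct expansion gives $(\beta_3s+\beta_1)(s+\kappa)=g(s^2+\beta_2s+\beta_1)$. The corrections are $O(1/|s|)$, so $\beta\in\Theta$ when $\sigma$ is large. ∎

**Lemma 4.** Let Assumption 1 hold, and fix $1<\rho'<\rho$. There is $C$ with the following property. Let $a,b,m$ be integers with $0\le a<b\le r-Cn^{1/3}$ and $\max(a+1,3)\le m\le n+1$. If no HDV with index strictly between $a$ and $m$ is measured, then

$$(b-a)\log\rho'\le\frac{2(n\log M+Cb)}{m-2}+C. \tag{5}$$

*Proof:* Apply Lemma 3 with $g_+/g_-=\rho'$, and put $s_0=\sigma+\mathrm i\omega^*$. In the base platoon, let drivers $1,\dots,b+1$ be a fixed interior point $\beta^\circ$ of $\Theta$, and let the others be $\beta^*$. Define

$$V_j^\pm=\Pi_a\Big(\frac{g_\pm}{s+\kappa}\Big)^{j-a}\quad(a\le j\le b),\qquad R^\pm=1-\sum_{j=a+1}^bq_j(V_j^\pm-G_jV_{j-1}^\pm).$$

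The functions $R^\pm$ are analytic on $\mathrm{Re}\,s>\sigma-1$.

*Step 1: The ratio omits a ray.* For $t\in[0,1]$, consecutive terms of $tV_j^++(1-t)V_j^-$ have ratios $g_j/(s+\kappa)$ with $g_j\in[g_-,g_+]$. At each $s$, Lemma 3 realizes these ratios by changing drivers $a+1,\dots,b$. Lemma 1 gives $tR^++(1-t)R^-\ne0$. Hence $R^+/R^-$ is analytic and omits $(-\infty,0]$, so its principal square root has positive real part.

*Step 2: The ratio is large at $s_0$.* Consider the two platoons that realize $V^\pm$ at $s_0$. By Lemma 2 and the bound on $b$, both satisfy $|1-T_{b+1}^\pm(s_0)|\le1/2$. By Lemma 1, $T_{b+1}^\pm=-q_{b+1}G_{b+1}V_b^\pm/R^\pm$ at $s_0$. Therefore

$$|R^+(s_0)/R^-(s_0)|\ge(\rho')^{b-a}/3.$$

*Step 3: The ratio is bounded at high frequency.* Let $a<j<m-1$, and apply the inputs $e_j=1$ and $e_{m-1}=-\Pi_{m-1}/\Pi_j$. With zero control, they affect only the states of vehicles $j,\dots,m-1$, none of which is measured. This is therefore the closed-loop response, and so $T_j=T_{m-1}$.

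Since $|\Pi_j|\le(C/|s|)^j$, inequality (3) now gives $|T_j|\le C\gamma(C/|s|)^{m-2}$ for all $j>a$ and $|s|\ge C$. For such $s$, we also have $|V_j^\pm|+|G_jV_{j-1}^\pm|\le C^b|\Pi_j|$. Hence

$$|R^\pm-1|\le C^b\gamma\,(C/|s|)^{m-2}.$$

For a suitable $x=C(C^b\gamma)^{1/(m-2)}$, the right side is at most $1/2$ at $s_0+x$. Thus $|R^+/R^-|\le3$ at that point.

Applying Fact 2 to the square root yields $(\rho')^{b-a}\le9(1+x)^2$, which implies (5). ∎

**Theorem 1.** Under Assumption 1, on either road and for each $k\in\{0,1,\dots,\infty\}$,

$$\limsup_{n\to\infty}\frac{r_k(n)}{\ell_n}\le2\cos\frac\pi{k+2}.$$

*Proof:* Suppose that controllers of gain at most $M^{n-\xi\ell_n}$ exist along a subsequence, with $\xi>0$. Put $b=\lfloor\xi\ell_n-n^{2/5}\rfloor$, and recall that $2n\log M=\ell_n^2\log\rho$.

For $k=\infty$, apply (5) with $a=\lfloor b/2\rfloor$ and $m=a+1$. Letting $n\to\infty$ and then $\rho'\to\rho$ gives $\xi^2/4\le1$.

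For finite $k$, we may assume exactly $k$ links $m_1<\dots<m_k$. Put $m_0=0$ and $m_{k+1}=n+1$. Along a further subsequence, $m_i/\ell_n\to\mu_i\in[0,\infty]$, with $\mu_0=0$ and $\mu_{k+1}=\infty$. Inequality (5) with $a=m_{i-1}$ and $m=m_i$ gives

$$\mu_i\le\frac1{\xi-\mu_{i-1}}\qquad\text{whenever }\mu_{i-1}<\xi. \tag{6}$$

This is trivial if $\mu_i=0$.

If $\xi>2\cos\frac\pi{k+2}$, decrease it so that $\xi=2\cos\varphi$ with $0<\varphi<\frac\pi{k+2}$. We have the identity

$$2\cos\varphi-\frac{\sin i\varphi}{\sin(i+1)\varphi}=\frac{\sin(i+2)\varphi}{\sin(i+1)\varphi}. \tag{7}$$

Induction using (6) and (7) gives $\mu_i\le\sin i\varphi/\sin(i+1)\varphi<\xi$ for all $i\le k$. Then (6) makes $\mu_{k+1}$ finite, a contradiction. ∎

**Remark 2.** In the simulations of [4], the CAV measures five vehicles ahead and five behind. Lemma 4 with $a=5$ and $m=n-4$ shows that this topology has reach at most $Cn^{1/3}$. The useful links lie about $\sqrt n$ vehicles behind the CAV.

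## IV. Controller Synthesis: Linear Output Feedback

### A. Reduction to a Velocity Command

All our controllers generate a velocity command $w$, with $w(0)=0$, and apply

$$u=\dot w+\frac{3s+1}{s(s+3)}(w-v_0).$$

This inner loop is stable and gives $v_0=w+e_0$, where $e_0=s(s+3)(s+1)^{-3}d_0$. On an open-road we also set $u'=-h_0/(s+1)$, which stabilizes $h_0$.

**Lemma 5.** Let $0\le b\le n$ and $A\ge1$. If $\|w\|+\|\dot w\|\le A\|d\|$ and $\|v_b\|_B\le Cn\|d\|$, then

$$\|z\|\le Cn^2(M^{n-b}+M^bA)\|d\|.$$

*Proof:* Each $\|e_j\|$ is at most $C\|d_j\|$. For $i\le b$, equation (2) gives $\|v_i\|\le CnM^bA\|d\|$. No driver amplifies outside the band, so for $i>b$,

$$\|v_i\|\le M^{n-b}(\|v_b\|_B+Cn\|d\|)+\|v_b\|.$$

The spacings satisfy $h_i=((s+\beta_{i2}-\beta_{i3})v_{i-1}-d_i)/D_i$. On a ring, $h_0=-\sum_{i\ge1}h_i$. On an open-road, $\|h_0\|+\|u'\|\le C\|v_0\|$. Finally, $\|u\|\le\|\dot w\|+C\|d\|$. Summing these bounds proves the claim. ∎

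### B. Nested Loops

Fix $k\ge1$ and $\varepsilon\in(0,1)$. With $\varphi=\pi/(k+2)$, choose the links

$$m_i=\lfloor(1-\varepsilon)\mu_i\ell_n\rfloor,\qquad\mu_i=\frac{\sin i\varphi}{\sin(i+1)\varphi}\qquad(0\le i\le k), \tag{8}$$

and put $m=m_k$. The $\mu_i$ are strictly increasing and $\mu_k=2\cos\varphi$. By (7), $\mu_i(\mu_k-\mu_{i-1})=1$. Define frequencies by

$$\omega_k=n^4,\qquad\omega_{i-1}=n^4\rho^{(m_i-m_{i-1})/2}\omega_i.$$

With $J=\lceil\log_2\omega_0\rceil=O(\sqrt n)$, set

$$\Phi=\prod_{l=0}^J\frac{1+s/2^l}{1+s/(2^l(1+1/n))},\qquad L_i=\frac{\omega_i^2\,\Phi}{(s+1)^2(1+s/\omega_{i-1})^m}.$$

Let $\alpha$ be a large constant, exceeding $\beta_2$ and $\beta_3$ on $\Theta$. The controller is

$$w=-\sum_{i=1}^kK_iv_{m_i},\qquad K_i=L_1\cdots L_i\Big(\frac{s+\alpha}{\beta_-}\Big)^{m_i}. \tag{9}$$

Each $K_i$ is stable and has relative degree at least two. Put

$$P_i=\prod_{m_{i-1}<j\le m_i}\frac{(s+\alpha)G_j}{\beta_-},\qquad\chi_{k+1}=1,\qquad\chi_i=1+L_iP_i\chi_{i+1}.$$

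The return difference of (9) is $\chi_1=\sum_{i=0}^kt_i$, where $t_0=1$ and $t_i=K_i\Pi_{m_i}=\prod_{l\le i}L_lP_l$.

**Lemma 6.** For large $n$ and every platoon, $|\chi_1|\ge1/(30n)$ on $\mathrm{Re}\,s\ge0$. In the band, $|\chi_1|\ge2^{-k}|t_k|$ and $|L_iP_i|\ge|P_i|\ge1$ for all $i$.

*Proof:* Let $\mathrm{Re}\,s\ge0$ and, by symmetry, $\mathrm{Im}\,s\ge0$. We first estimate $\Phi$ and $P_i$.

For large $n$, we have $1\le|\Phi|\le3$. The argument of $\Phi$ is the integral of $\mathrm{Im}\,s/|s+y|^2$ over the disjoint intervals $2^l\le y\le2^l(1+1/n)$. The same integral over $[1,\infty)$ equals $\arg(s+1)$, so $0\le\arg\Phi\le\arg(s+1)$. If $1\le|s|\le2^J$ and $\arg s\ge\pi/4$, the interval with $2^l\le|s|<2^{l+1}$ contributes at least $1/(26n)$. Consequently,

$$\Big|\arg\frac\Phi{(s+1)^2}\Big|\le\pi-\frac1{26n}\qquad(1\le|s|\le2^J). \tag{10}$$

By the choice of $\alpha$, we have $|(s+\alpha)(s+\beta_{j1}/\beta_{j3})|\ge|D_j(s)|$ on the imaginary axis. The maximum principle then gives $|P_i|\ge1$ on $\mathrm{Re}\,s\ge0$. For $|s|\ge n^3$, we have $P_i=g(1+O(n^{-2}))$ with $g\in[1,\rho^{m_i-m_{i-1}}]$.

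We now prove, by downward induction on $i$, that $|\chi_i|\ge1/(30n)$ everywhere and that $\chi_i=1+O(n^{-2})$ for $|s|\ge\omega_{i-1}/n^3$. There are three cases.

1. If $|s|\le\omega_i/n$, then $|L_i|\ge n^2/2$. Hence $|L_iP_i\chi_{i+1}|\ge2$ and $|\chi_i|\ge|L_iP_i\chi_{i+1}|/2$.
2. If $\omega_i/n\le|s|\le\omega_{i-1}/n^3$, then $P_i$, $\chi_{i+1}$, and $(1+s/\omega_{i-1})^m$ all have argument $O(n^{-2})$. By (10), $|\chi_i|\ge\sin\big(1/(26n)-O(n^{-2})\big)\ge1/(30n)$.
3. If $|s|\ge\omega_{i-1}/n^3$, then $|L_iP_i|\le6/n^2$, so $\chi_i=1+O(n^{-2})$.

The band falls under the first case for every $i$, which gives the remaining claims. ∎

**Theorem 2.** Under Assumption 1, on either road and for each $k\in\{0,1,\dots,\infty\}$,

$$\boxed{\ \lim_{n\to\infty}\frac{r_k(n)}{\sqrt n}=\cos\frac\pi{k+2}\,\sqrt{\frac{8\log M}{\log\rho}}\ }$$

*Proof:* By Theorem 1, only achievability remains. For $k=0$, take $w=0$ and $b=0$ in Lemma 5.

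For finite $k\ge1$, use (9). All its blocks are stable and $\chi_1$ has no zero in $\mathrm{Re}\,s\ge0$, so the closed loop is internally stable. An input $e_j$ with $j>m$ affects neither $w$ nor $v_m$. For $0\le j\le m$, it produces

$$w=-\frac{e_j}{\chi_1}\sum_{i\ge1:\,m_i\ge j}K_i\frac{\Pi_{m_i}}{\Pi_j},\qquad v_m=\frac{\Pi_m}{\Pi_j}\,\frac{1+\sum_{i\ge1:\,m_i<j}t_i}{\chi_1}\,e_j.$$

The last sum omits $t_k$. By Lemma 6, the gain from $e_j$ to $v_m$ in the band is at most $k2^kM^m/|P_k|$. In the band, $|P_k|\ge(c\alpha)^{m_k-m_{k-1}}$, and $m_k-m_{k-1}$ is at least a fixed fraction of $m$. For large $\alpha$, we therefore have $|P_k|\ge M^m$, and so $\|v_m\|_B\le Cn\|d\|$.

On the imaginary axis, $|s+\alpha|/|1+s/\omega_{i-1}|\le\omega_{i-1}$. Hence

$$|K_i|\le\exp(O(\sqrt n))\,\omega_{i-1}^{m_i}\,|s+1|^{-2}.$$

The choice (8) balances these $k$ bounds:

$$m_i\log\omega_{i-1}=\tfrac12m_i(m_k-m_{i-1})\log\rho+o(n)=(1-\varepsilon)^2n\log M+o(n).$$

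Lemma 5 thus applies with $b=m$ and $A=M^{(1-\varepsilon)^2n+o(n)}$. It bounds the gain by $Cn^2M^{n-m}$ for large $n$. Letting $\varepsilon\to0$ proves the claim for finite $k$. The case $k=\infty$ follows from $r_\infty\ge r_k$. ∎

**Remark 3.** The controller (9) is strictly proper and has order $O(\sqrt n)$. Theorem 2 therefore also holds within the full-order, strictly proper class used in [4].

**Remark 4.** Suppose that $\Theta$ has nonempty interior but violates Assumption 1. Lemma 3 still holds on a short interval $[g_-,g_+]$ around an interior point, and the construction above is unchanged. Hence $r_k(n)$ has exact order $\sqrt n$ for every $k\ge1$, although we do not determine the constant in this case.

### C. Several Automated Vehicles

**Theorem 3.** Let Assumption 1 hold. Consider a ring with $N_c$ CAVs, each followed by $n$ HDVs, and centralized LTI controllers that measure all states. The optimal gain is $M^{n-(2+o(1))\ell_n}$, uniformly in $N_c$. Consequently, as $\gamma\to\infty$, the largest number of HDVs per CAV that is compatible with gain $\gamma$ is

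$$\frac{\log\gamma}{\log M}+(1+o(1))\sqrt{\frac{8\log\gamma}{\log\rho}}.$$

*Proof:* For the performance limit, select one CAV and its followers, and fix all other drivers. For $k=\infty$, Section III uses only that this chain lies in a robustly stable LTI loop. It therefore applies with the same constants.

For achievability, give each CAV the controller (9), with $k$ large and $\varepsilon$ small. Let $\bar\gamma$ be the bound obtained in the proof of Theorem 2. It remains to regulate the vector $y$ of CAV spacings.

Add the term $\chi_1(0)(s+1)^{-2}\zeta_\nu$ to the command of CAV $\nu$. Since $G(0;\beta)=1$, the number $\chi_1(0)$ does not depend on the drivers. The static gains from $\zeta_\nu$ to the first and last velocities of its group equal one. Moreover, $\|e_j/s\|\le C\|d_j\|$, so the earlier velocity bounds also hold after division by $s$. Thus

$$y=-\frac1s\nabla\zeta+\mathcal A\zeta+\mathcal Bd,\qquad(\nabla\zeta)_\nu=\zeta_\nu-\zeta_{\nu-1},$$

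where $\mathcal A,\mathcal B$ are stable and $\|\mathcal B\|_\infty\le C\bar\gamma$. Some number $C_n$, independent of $N_c$ and the drivers, bounds both $\|\mathcal A\|_\infty$ and the gain from $\zeta$ to the other components of $z$.

Choose $\zeta=\eta\nabla^Ty$ with $\eta=1/(4C_n)$. Then

$$y=s(sI+\eta\nabla\nabla^T)^{-1}(\eta\mathcal A\nabla^Ty+\mathcal Bd).$$

For $\mathrm{Re}\,s\ge0$ and $s\ne0$, the first factor has norm at most one, and $\|\eta\mathcal A\nabla^T\|\le1/2$. This excludes such eigenvalues and gives $\|z\|\le C\bar\gamma\|d\|$.

At an equilibrium, $\nabla\zeta=0$, so $\nabla^Ty=0$ and $\zeta=0$. All states other than $y$ then vanish. The entries of $y$ are equal and sum to zero, so $y=0$ as well. This proves stability. Inverting the resulting asymptotic formula gives the last claim. ∎

## V. Controller Synthesis: Accurate Models and Adaptation

Both designs in this section use a filter that approximates a predictor in the band.

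**Lemma 7.** For each integer $b\ge1$ and $\tau\in\{0,b\}$, there is a stable real rational $Y$ such that

$$|1-\exp(-2\tau s)Y|\le M^{-b}\ \text{ in the band},\qquad|Y|\le C^b|s+1|^{-11b}\ \text{ on }\mathrm{Re}\,s\ge0.$$

*Proof:* Put $\varrho=4\bar\omega$ and $\psi(s)=\exp(2\tau s)(1+s/\varrho)^{l+11b}$. Let $\psi_l$ be the sum of the first $l$ terms of its Taylor series, and set $Y=\psi_l/(1+s/\varrho)^{l+11b}$.

On $|s|=\varrho$, we have $|\psi|\le C^b2^l$. In the band, $|\psi|\ge1$, and Cauchy's estimates give $|\psi-\psi_l|\le C^b2^{-l}$. Taking $l$ to be a large constant multiple of $b$ proves the first bound. The same estimates give $|\psi_l|\le C^b(1+|s|/\varrho)^l$, which proves the second. ∎

### A. The Required Model Accuracy

**Theorem 4.** Suppose that $\|G(\cdot\,;\beta^\circ)\|_\infty>1$. For platoon size $n$, let $\Theta$ be the closed ball of radius $\delta_n\ge0$ around $\beta^\circ$, with all these balls inside a fixed compact subset of $(0,\infty)^3$. Then, for each $k\in\{1,\dots,\infty\}$,

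$$\liminf_{n\to\infty}\frac{r_k(n)}n>0\iff\limsup_{n\to\infty}\frac{\log\delta_n}n<0.$$

*Proof:* The value $M$ stays in a compact subset of $(1,\infty)$, and $\omega^*$ stays in a compact subset of $(0,\infty)$. The constants in Lemmas 2, 5, and 7 are therefore uniform.

Suppose that reach $r=\varepsilon n$ is attained and $\delta_n>0$. Put $j=\lceil r/2\rceil$. By (3), $|T_j(s_0)|\le CM^n(C/|s_0|)^{j-1}\le1/2$ for a large fixed $\sigma$. Lemma 2 then gives $\delta_n\le C\exp(-cn)$.

Conversely, let $\delta_n\le\exp(-cn)$. Put $b=\lfloor\varepsilon n\rfloor$ and $\Pi^\circ=G(\cdot\,;\beta^\circ)^b$. With $Y$ from Lemma 7 for $\tau=0$, use the one-link internal model controller

$$w=-(Y/\Pi^\circ)(v_b-\Pi^\circ w).$$

Its return difference is $\chi=1+Y(\Pi_b/\Pi^\circ-1)$. For small $\varepsilon$, we have $\|\chi-1\|_\infty\le C^b\delta_n\le1/2$, so the loop is stable. Writing $f=\sum_{j=0}^b(\Pi_b/\Pi_j)e_j$, we obtain

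$$v_b=\frac{1-Y}\chi f,\qquad w=-\frac Y{\Pi^\circ\chi}f.$$

Since $\|f\|\le CnM^b\|d\|$, Lemma 5 applies with $A=nC^b$. For small $\varepsilon$, the reach is at least $b-O(\log n)$. ∎

### B. Adaptive Control

The required accuracy need not be available in advance. The CAV can acquire it by probing, even against a worst-case disturbance.

**Theorem 5.** Let $\Theta\subset(0,\infty)^3$ be compact with $M>1$. There is $\varepsilon>0$ such that the following holds on either road for all large $n$. Some causal nonlinear controller, using noise-free measurements of vehicles $0,\dots,\lfloor\varepsilon n\rfloor$, guarantees

$$\|z\|\le M^{(1-\varepsilon/2)n}\|d\|$$

from zero initial state, for every platoon in $\Theta^n$ and every $d\in L_2$.

*Proof:* See the Appendix.

**Remark 5.** If $\Theta$ has nonempty interior, Remark 4 shows that this gain is smaller, by a factor exponential in $n$, than the gain of every robustly stabilizing LTI controller, even one measuring all states.

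## VI. Conclusion

For linearized mixed traffic with a fixed uncertainty set satisfying Assumption 1, LTI feedback removes the amplification of only order $\sqrt n$ drivers. We have found the exact constant for every number of links, together with asymptotically optimal link positions. For constant parameters, exponentially accurate models or noise-free adaptation raise the reach to order $n$. The results are asymptotic and give no numerical estimate for short platoons. Whether the advantage of adaptation survives sensor noise, actuator limits, or drifting parameters remains open.

## Appendix

We describe the adaptive controller, prove two lemmas, and then prove Theorem 5.

Put $b=\lfloor\varepsilon n\rfloor\ge6$, $\tau=b$, and $X=\Omega^b$, where $\Omega$ is a large constant. The letter $E$ denotes quantities bounded by $C^b$, with $C$ independent of $\Omega$. We choose $\Omega$ so that each of the finitely many such quantities below is at most $X^{1/4}$.

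**Models.** A model is a vector $\theta\in\Theta^b$, with product $\Pi^\theta=\Pi_b$. The true model is denoted by $\beta$. The residual $d^\theta=(d_0^\theta,\dots,d_b^\theta)$ is the disturbance that explains the measurements under $\theta$. It is computed causally from (1) and $d_0^\theta=\dot v_0-u$. Define

$$\Delta(t)=\min_\theta\|d^\theta\|_t\le\|d\|,\qquad f^\theta=v_b-\Pi^\theta w.$$

Let $F=(s+1)^{-9b}$. By (2), there is a constant $E_0\ge2$ of type $E$ such that

$$\|Ff^\theta\|_t\le\tfrac12E_0\|d^\theta\|_t. \tag{11}$$

For models $\theta,\theta'$, put $W_i=(D_i'N_i-D_iN_i')/s$, a polynomial of degree at most two. Let $|W_i|$ be the largest modulus of its coefficients, and set $\mathrm{dist}(\theta,\theta')=\max_i|W_i|\le C$. Since $G_i-G_i'=sW_i/(D_iD_i')$,

$$\|\Pi^\theta-\Pi^{\theta'}\|_\infty+\|\Pi^\theta/\Pi^{\theta'}-1\|_\infty\le E\,\mathrm{dist}(\theta,\theta'). \tag{12}$$

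Take $Y$ from Lemma 7 with $\tau=b$, and put $Z=Y/F$ and $Q^\theta=Z/\Pi^\theta$. The filters $Z$, $Q^\theta$, and $sQ^\theta$ are stable, with norms at most $E$.

The probe $p$ has Laplace transform $s^{9b}/(s+\Omega)^{9b+2}$. It satisfies

$$\|p\|+\|\dot p\|\le C,\qquad\|Fp\|\le CX^{-9},\qquad\|p\|_B\le EX^{-9}. \tag{13}$$

**The controller.** Start with $t_0=a_0=0$. Let $t_l$ be the first multiple of $\tau$ after $t_{l-1}$ at which $\Delta(t_l)>X^3a_{l-1}$, and put $a_l=\Delta(t_l)$. Since $a_l\le\|d\|$, there are finitely many such *epochs*. For the last one, put $t_{l+1}=\infty$.

Call epoch $l$ *short* if $t_{l+1}=t_l+\tau$, and *long* otherwise.

- For a short epoch, let $\theta_l$ minimize $\|d^\theta\|_{t_l}$, and put $\Lambda_l=a_l$.
- For a long epoch, let $\theta_l$ minimize $\|d^\theta\|_{t_l+\tau}$, and put $\Lambda_l=X^3a_l$.

Break ties lexicographically. Let $\mathbf 1_l$ be the indicator of $[t_l-\tau,t_{l+1}-\tau)$, and set

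$$y_l=\mathbf 1_l\,Ff^{\theta_l},\qquad w(t)=\sum_lX^8a_l\,p(t-t_l)-\sum_l(Q^{\theta_l}y_l)(t-2\tau). \tag{14}$$

Signals vanish at negative times. On each interval between consecutive multiples of $\tau$, the command depends only on data available at the start of that interval. The controller is thus causal, and the closed loop has a unique solution.

**Lemma 8.** Suppose that $\|y_j\|\le E_0\Lambda_j$ for all $j<l$. If $\|d^\theta\|_{t_l+\tau}$ and $\|d^{\theta'}\|_{t_l+\tau}$ are at most $\Lambda$, then $\mathrm{dist}(\theta,\theta')\le X^{-5}\Lambda/a_l$.

*Proof:* Use unprimed quantities for $\theta$, and put $U_i=W_i\Pi_{i-1}/D_i$, so that $\|U_i\|_\infty\le E|W_i|$. From (2),

$$d_i^{\theta'}=\frac{W_i}{D_i}v_{i-1}+\frac{D_i'}{D_i}d_i^\theta.$$

Also, $\|v_{i-1}-\Pi_{i-1}w\|_{t_l+\tau}\le E\Lambda$. Hence $\|U_iw\|_{t_l+\tau}\le E\Lambda$.

At one of the points $s=\Omega,2\Omega,3\Omega$, we have $|W_i(s)|\ge c|W_i|$. At that point, the Laplace transform of $U_ip$ has modulus at least $|W_i|/(E\Omega^{b+3})\ge X^{-7/4}|W_i|$. Times after $\tau$ contribute at most $E|W_i|\exp(-\Omega b)$ to this transform. Times before $\tau$ contribute at most $\|U_ip\|_\tau$. For large $\Omega$, it follows that $\|U_ip\|_\tau\ge X^{-2}|W_i|$.

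On $[0,t_l+\tau]$, the command consists of the $l$th probe and terms from earlier epochs. The latter have norm at most $EX^8a_{l-1}\le EX^5a_l$. Therefore

$$X^6a_l|W_i|\le E\Lambda+EX^5a_l|W_i|,$$

which proves the claim. ∎

**Lemma 9.** For every epoch, $\|y_l\|\le E_0\Lambda_l$ and $\|Fw\|_{t_{l+1}-\tau}\le E\Lambda_l$.

*Proof:* We use induction on $l$. The earlier epochs satisfy $\sum_{j<l}\Lambda_j\le2a_l$. By (13) and (14),

$$\|Fw\|_t\le E(a_l+\|y_l\|_t)\qquad(t\le t_{l+1}-\tau). \tag{15}$$

It therefore suffices to bound $y_l$. For a short epoch, the bound is (11).

For a long epoch, take a finite $t\in[t_l+\tau,t_{l+1}-\tau]$, and let $\theta'$ minimize $\|d^{\theta'}\|_t$. The definition of $t_{l+1}$ gives $\Delta(t)\le X^3a_l$. Both $\theta_l$ and $\theta'$ thus have residual at most $X^3a_l$ on $[0,t_l+\tau]$. By Lemma 8, $\mathrm{dist}(\theta_l,\theta')\le X^{-2}$. Now

$$Ff^{\theta_l}=Ff^{\theta'}+(\Pi^{\theta'}-\Pi^{\theta_l})Fw.$$

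Combining (11), (12), and (15) gives

$$\|y_l\|_t\le\tfrac12E_0X^3a_l+EX^{-2}(a_l+\|y_l\|_t).$$

Hence $\|y_l\|_t\le E_0\Lambda_l$. Let $t\to t_{l+1}-\tau$. ∎

*Proof of Theorem 5:* Before time $t_1-\tau$, the command is zero and some model has zero residual. Thus $v_b$ and $f^\beta$ vanish there. If no epoch ever begins, they vanish identically.

Let $w_p$ be the sum of the probes in (14). Substituting (14) into $v_b=f^\beta+\Pi^\beta w$ gives

$$v_b=(1-\exp(-2\tau s)Y)f^\beta+\Pi^\beta w_p-\exp(-2\tau s)\sum_l\epsilon_l, \tag{16}$$

where

$$\epsilon_l=Z(\Pi^\beta/\Pi^{\theta_l}-1)y_l+Z\,\mathbf 1_l\,(\Pi^\beta-\Pi^{\theta_l})Fw.$$

By (12) and Lemma 9, $\|\epsilon_l\|\le E\Lambda_l\,\mathrm{dist}(\theta_l,\beta)$.

For a short epoch, this is at most $Ea_l\le EX^{-3}\|d\|$. For a long epoch, both $\theta_l$ and $\beta$ have residual at most $\|d\|$ on $[0,t_l+\tau]$. Lemma 8 then gives $\|\epsilon_l\|\le EX^{-2}\|d\|$. We use these bounds for the last two epochs.

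All other epochs satisfy $a_l\le X^{-6}\|d\|$ and $\|\epsilon_l\|\le EX^3a_l$. Since the $a_l$ grow geometrically, these epochs contribute at most $EX^{-3}\|d\|$ in total. Hence $\sum_l\|\epsilon_l\|\le\|d\|$.

By Lemma 7 and the bound $\|f^\beta\|\le CnM^b\|d\|$, the first term of (16) has band norm at most $Cn\|d\|$. By (13), the second has band norm at most $EX^{-1}\|d\|\le\|d\|$. Thus $\|v_b\|_B\le Cn\|d\|$.

Finally, (13), (14), and Lemma 9 give $\|w\|+\|\dot w\|\le X^9\|d\|$. Lemma 5 yields

$$\|z\|\le Cn^2\big(M^{n-b}+(M\Omega^9)^b\big)\|d\|.$$

Since $\Omega$ does not depend on $\varepsilon$, we can choose $\varepsilon$ with $(M\Omega^9)^\varepsilon\le M^{1-\varepsilon}$. The theorem follows for large $n$. ∎
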